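# The Uplink Cost of a Turning Subspace in Projected Federated Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In projected federated averaging, a client with a strict privacy budget can upload just the $k$ coordinates of its update in a subspace computed from "public" clients. The algorithm PFA+ of Liu et al. takes this subspace from the previous round, on the grounds that it changes slowly. Each round is then cheap. How the upload over the whole training depends on the motion of the subspace has not, to our knowledge, been studied.

We determine this dependence for convex Lipschitz losses. Suppose that the subspace turns at rate at most $\beta$ per unit of distance travelled by the model. Then the optimal total upload for excess loss $\alpha$ is $\tilde\Theta(k\min\{1+\beta^{2/3},\alpha^{-2}\})$ bits, provided that $k$ is at least polylogarithmic. The upper bound holds for every $k$ and in every dimension. It is attained under differential privacy with nearly the sample size of a $k$-dimensional problem. The lower bound needs no privacy constraint and holds even if the server knows the subspace at every point in advance.

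## 1 INTRODUCTION

Institutions that train a model together often accept different levels of differential privacy (DP). Liu et al. [12] use this difference in Projected Federated Averaging (PFA). The updates of the "public" clients, who add little noise, define a $k$-dimensional subspace, and the updates of the "private" clients are projected onto it. In the variant PFA+, a private client receives the previous round's subspace and returns only $k$ numbers.

A client's total cost also depends on the number of rounds, and here the two natural benchmarks are far apart. If the subspace never moves, the problem is $k$-dimensional and $O(k\log(1/\alpha))$ bits give excess loss $\alpha$. If it moves arbitrarily, gradient descent in the current subspace uses $\tilde O(k/\alpha^2)$ bits. PFA+ is designed for the situation in between. *How many bits must a private client upload in total, as a function of how fast the public subspace turns?*

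**Contributions.** We define the turning rate $\beta$ through the relative error of projecting a gradient onto a stale subspace, which is the error that PFA+ incurs. We prove the following.

1. A new protocol, Accelerated PFA (APFA), uploads $\tilde O(k(1+\beta^{2/3}))$ bits. For bounded $\beta$, the dependence on $1/\alpha$ falls from quadratic to polylogarithmic.
2. APFA satisfies $\rho$-zero-concentrated DP with $\tilde O(\sqrt k/(\alpha\sqrt\rho))$ records, for every $\beta$.
3. Every protocol needs $\tilde\Omega(k\min\{1+\beta^{2/3},\alpha^{-2}\})$ bits when $k$ is at least polylogarithmic. So the exponent $2/3$ is optimal, and for $\beta\ge\alpha^{-3}$ nothing improves on gradient descent beyond logarithms.
4. The lower bound rests on a geometric construction: exponentially many convex functions, no two with a common approximate minimizer, whose gradients span only polylogarithmically many dimensions at each point.

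**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main theorem and gives the protocols. Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in Appendices A and B.

## 2 RELATED WORK

### 2.1 Gradient Projection

The observation that gradients concentrate in few directions [10] led to private optimizers that project onto a subspace obtained from public data [11, 19, 20]. These works reduce the dependence of the error on the dimension. Liu et al. [12] also use the projection to shorten each message. None of them bounds the total upload from below or relates it to the motion of the subspace. That motion need not be slow: Thomas [17] reports nearly orthogonal subspaces at consecutive refreshes in low-rank training.

### 2.2 Communication in Convex Optimization

Tsitsiklis and Luo [18] proved lower bounds proportional to the dimension by counting possible minimizers. In our setting their argument gives order $k\log(1/\alpha)$. Quantized gradient descent [1], run inside the subspace, gives $\tilde O(k/\alpha^2)$. These are the best dimension-free bounds we know of. Oracle lower bounds [15, 16] do not close the gap, because they hide directions from the algorithm and a public subspace would reveal those directions.

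### 2.3 Acceleration and Bias Reduction

Carmon et al. [7], building on Monteiro and Svaiter [14], showed that about $r^{-2/3}$ calls to an oracle that minimizes over balls of radius $r$ are sufficient and necessary. APFA adapts this scheme, with the damping idea of [6]. We remove bias by multilevel randomization [2, 4], which was used for private optimization in [8, 9]. What is new in the upper bound is the simulation of each step by a few $k$-dimensional messages. The lower bound borrows the offset chain of Nemirovski [15], but places it on a tree that is entirely public.

## 3 PRELIMINARIES

### 3.1 Federated Learning with a Public Subspace

Let $\mathbb B_a$ be the Euclidean ball of radius $a$ about $0\in\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Setting).** A *loss* is a differentiable convex function that is 1-Lipschitz on $\mathbb B_2$. The public clients hold losses $f_1,f_2,\dots$, known to all parties. The *public subspace* $V(x)=\operatorname{span}\{\nabla f_i(x)\}$ has dimension at most $k$. The private client holds $n$ records, each a loss, with average $L$.

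**Definition 2 (Turning Rate).** The private data are *$\beta$-admissible* if $L$ attains its minimum over $\mathbb B_2$ at some $x^*\in\mathbb B_1$, and for all $x,y\in\mathbb B_2$,

$$\nabla L(y)\in V(y),\qquad \operatorname{dist}(\nabla L(y),V(x))\le\beta\,\|x-y\|\,\|\nabla L(y)\|.\tag{1}$$

For $\beta=\infty$ the inequality is dropped.

The inequality follows from $\nabla L(y)\in V(y)$ whenever the projector onto $V(x)$ is $\beta$-Lipschitz in operator norm.

**Definition 3 (Uplink Cost).** A protocol may use interaction, shared randomness, unlimited computation and an unlimited downlink. The client's messages are self-delimiting, and the *uplink* is their worst-case total length in bits. The server outputs $\hat x\in\mathbb B_2$. The protocol has *error* $\alpha$ if $\mathbb E L(\hat x)-L(x^*)\le\alpha$ on all $\beta$-admissible data. Let $U(k,\beta,\alpha)$ be the least uplink that suffices for every $d$, every $n$ and all public losses.

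### 3.2 Differential Privacy

A protocol is *$\rho$-zCDP* if replacing one record changes the law of the server's view by at most $\rho a$ in Rényi divergence of each order $a>1$. We require this on all data, admissible or not.

**Property 1 [5].** Adding Gaussian noise of standard deviation $s$ to a query of $\ell_2$-sensitivity $b$ is $b^2/(2s^2)$-zCDP. An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. The parameters add under adaptive composition. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Property 2 [3, 13].** On a $k$-dimensional disc of radius $r$, noisy projected gradient descent is $\rho$-zCDP with expected excess loss $O(r\sqrt k/(n\sqrt\rho))$. Given $S$ scores of sensitivity $b$, the $\epsilon$-DP exponential mechanism returns one within $O(b\log(S/\xi)/\epsilon)$ of the best, with probability $1-\xi$.

### 3.3 Proximal Steps

For $y\in\mathbb B_2$, let $y-q_\lambda$ minimize $L(z)+\frac\lambda2\|z-y\|^2$ over $\mathbb B_2$.

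**Property 3.** We have $\|q_\lambda\|\le1/\lambda$ and $\|q_{2\lambda}\|\ge\|q_\lambda\|/2$. The sensitivity of $q_\lambda$ is at most $2/(\lambda n)$.

These facts are standard. The second holds because monotonicity of the subdifferential gives $(\|q_\lambda\|-2\|q_{2\lambda}\|)(\|q_\lambda\|-\|q_{2\lambda}\|)\le0$.

## 4 PROPOSED METHODS

### 4.1 The Optimal Uplink

Throughout, $0<\alpha\le1/50$, $\Lambda=\log(k/\alpha)$, and

$$N=\min\{1+\beta^{2/3},\ \alpha^{-2}\}.$$

**THEOREM 1.** *Let $\beta\in[0,\infty]$.*

*(a) For every $k\ge1$, $U(k,\beta,\alpha)\le CkN\Lambda^6$. A $\rho$-zCDP protocol attains this bound whenever $n\sqrt\rho\ge C\sqrt k\,\Lambda^3/\alpha$.*

*(b) If $k\ge C\log^{10}(2N)$, then $U(k,\beta,\alpha)\ge ckN/\log^7(kN)$. This holds with at most $k$ public clients and with $d$ polynomial in $kN$.*

### 4.2 Fast Turning: Gradient Descent

When $N=\alpha^{-2}$, part (a) follows from known methods. Run $\lceil C/\alpha^2\rceil$ steps of projected stochastic gradient descent on $\mathbb B_1$ and output the average iterate.

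At the point $x$, the client projects $\nabla L(x)$ onto $V(x)$ and adds Gaussian noise of variance $1/k$ per coordinate. It clips the result to norm $C\sqrt\Lambda$ and rounds it to accuracy $\alpha/8$. The message has $O(k\Lambda)$ bits, bias at most $\alpha/4$ and second moment $O(1)$, so the error is at most $\alpha$. The total privacy cost is $O(k/(n\alpha)^2)$.

For the rest of this section, $N=1+\beta^{2/3}$.

### 4.3 APFA: Accelerated Projected Federated Averaging

Set

$$\eta=\min\{\tfrac1{16},(4\beta)^{-2/3}\},\quad r=\eta^{3/2},\quad j_0=\lceil\log_2(200/\sqrt\eta)\rceil,\quad K=3j_0,\quad \kappa=\frac1{100K^2}.$$

Then $\beta r\le1/4$, $1/\eta=O(N)$ and $j_0=O(\Lambda)$. Within distance $r$ of a point $y$, the stale subspace $V(y)$ still captures most of every gradient. The client can therefore solve a whole local problem and describe the answer in $k$ coordinates.

**Algorithm 1: APFA**

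```
x̂ ← 0
for Δ = 1/2, 1/4, ..., ending with the first Δ ≤ α/2:     (a stage)
    λ ← Δ/η²
    repeat ⌈CΛ⌉ times:                                    (a run)
        x ← x̂,  v ← 0
        repeat ⌈3200K²/η⌉ times:                          (an iteration)
            y ← (1−η)x + ηv
            obtain γ, z̃, q̃ from messages M1–M3
            x ← (1−γ)x + γz̃
            v ← projection of v − κq̃/η onto the unit ball
    x̂ ← an iterate x of this stage, chosen by message M4
return x̂
```

The messages are as follows. If privacy is not required, the noise is omitted and the minimizations are exact.

**M1 (Step size).** Let $i_0\ge 0$ be the least integer with $2^{i_0}\lambda\ge2/r$. For $0\le i\le i_0$, the client adds Gaussian noise of standard deviation $r/(C\sqrt\Lambda)$ to $\|q_{2^i\lambda}\|$. It sends the first $i$ whose noisy value is at most $3r/4$, or $i_0$ if there is none. Put $\gamma=2^{-i}$ and $q=q_{\lambda/\gamma}$.

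**M2 (Local solution).** The client privately minimizes $L$ over the disc
$$Q=\{z\in y+V(y):\|z-y\|\le2r\}$$
to expected excess loss $\eta\Delta/200$. It sends the result, rounded to a point $\tilde z\in Q$ at distance at most $\eta\Delta/200$.

**M3 (Direction).** A level $j^*\in\{0,\dots,j_0\}$ is drawn independently, with $\Pr[j^*\ge j]=4^{-j}$. Let $q^{(0)}=0$. For $j=1,\dots,j^*$, the client projects $q$ onto $V(y-q^{(j-1)})$ and adds Gaussian noise of variance $4^{-j-2}r^2/k$ per coordinate. It projects the result onto the ball of radius $r$ in that subspace, rounds it within this ball to accuracy $2^{-j-2}r$, and sends it as $q^{(j)}$. The server sets
$$\tilde q=\sum_{j=1}^{j^*}4^j\,(q^{(j)}-q^{(j-1)}).$$

**M4 (Selection).** The client runs the exponential mechanism with $\epsilon=C\Lambda/(n\Delta)$ on the scores $L(x)-L(0)$ of the stage's iterates, including the starting point.

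There are $S=O(\Lambda^4/\eta)$ iterations. All their levels are drawn in advance. If $\sum4^{j^*}>CS\Lambda$, the protocol aborts and outputs $0$.

**Convergence Analysis.** The next theorem is proved in Appendix A.

**THEOREM 2.** *APFA has error at most $\alpha$.*

**Privacy and Communication Analysis.**

**THEOREM 3.** *APFA has uplink $O(kN\Lambda^6)$ and is $O(k\Lambda^6/(n\alpha)^2)$-zCDP.*

PROOF. An iteration sends $O(\Lambda)$ vectors of $O(k\Lambda)$ bits each. The indices sent in M1 and M4 cost less. This gives the uplink.

For privacy, condition on the levels, which do not depend on the data. Put $\rho_1=k\eta/(n\alpha)^2$. In every stage,
$$\frac{k}{(n\lambda r)^2}=\frac{k\eta}{(n\Delta)^2}=O(\rho_1).$$
By Properties 1–3, M1 costs $O(\Lambda^2\rho_1)$ and M3 costs $O(4^{j^*}\rho_1)$. M2 costs $O(\rho_1)$, since its target accuracy is $\lambda r^2/200$. Unless the protocol aborts, these costs add up to $O(S\Lambda^2\rho_1)$. The scores in M4 have sensitivity at most $4/n$, so all uses of M4 together cost $O(\Lambda^3/(n\alpha)^2)$. ∎

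Theorems 2 and 3, with Section 4.2, prove Theorem 1(a).

**Remark 1.** Up to logarithms, the sample size in Theorem 1(a) is that of private convex learning in $k$ dimensions [3]. The motion of the subspace costs bandwidth but no additional records.

## 5 LOWER BOUND

The following theorem is proved in Appendix B.

**THEOREM 4.** *Let $D\ge1$ be an integer, let $J$ be a power of two, and put $h=1+\lceil\log_2(DJ)\rceil$. In a dimension polynomial in $DJ$, there are at most $C(Jh^5+h^{10})$ public losses and $2^{DJ}$ private losses $g_\sigma$ such that:*

1. *each $g_\sigma$ is $Ch^3D^{3/2}$-admissible and has minimum $0$;*
2. *the sets $\{x\in\mathbb B_2:g_\sigma(x)<1/(510\sqrt D)\}$ are pairwise disjoint.*

For $J=1$, this gives $2^D$ functions whose gradients span only $O(\log^{10}(2D))$ dimensions at each point.

The index $\sigma$ is a path in a binary tree, and $g_\sigma$ is small only at points that encode the entire path. Each function also penalizes any mass that the point places on branches off its path. We weight these penalties so that, at any one point, long runs of wrong turns give the same function value and gradient.

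PROOF OF THEOREM 1(b). Let all $n$ records equal $g_\sigma$, with $\sigma$ uniform. Fix the shared randomness and the server's randomness. A protocol with uplink $U$ then has at most $2^{U+1}$ possible outputs, and each lies in at most one of the disjoint sets. Hence error below $1/(1020\sqrt D)$ forces $U\ge DJ-2$.

Put $\ell=\log(kN)$ and $D=\lfloor cN/\ell^2\rfloor$. Let $J$ be the largest power of two not exceeding $ck/\ell^5$.

If $D\ge1$, then $h=O(\ell)$ and $\beta^{2/3}\ge N/2$. For small $c$, we get $Ch^3D^{3/2}\le\beta$ and $1/(1020\sqrt D)>\alpha$. The hypothesis on $k$ ensures that there are at most $k$ public clients. Thus $U\ge DJ-2=\Omega(kN/\ell^7)$.

If $D=0$, then $N=O(\ell^2)$, and it suffices to show $U=\Omega(k)$. Take $d=k$ and let the public losses be the coordinate functions. Use the private losses $\|x-e\|^2/6$, where $e$ ranges over a 1-separated set of $2^{\Omega(k)}$ unit vectors. They are 0-admissible, and the sets where they are below $1/24$ are disjoint. The same counting applies. ∎

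**Remark 2.** The lower bound remains valid when the public clients add noise, since the server could simulate that noise. If there are several private clients, it applies to each client of weight $w$ with $\alpha/w$ in place of $\alpha$: give the others zero losses.

## 6 CONCLUSION

Up to logarithms, the total upload in projected federated learning grows as the $2/3$ power of the turning rate, until it reaches the cost of gradient descent. Slow turning therefore allows a much larger saving than short messages alone.

Several questions remain. The lower bound needs polylogarithmic $k$, so constant $k$ is open. It is proved under (1), and we do not know whether it persists for Lipschitz projectors. APFA assumes exact public subspaces and one private client. Extending it to noisy subspaces and to many mutually distrustful private clients would bring it closer to the setting of [12].

## A PROOF FOR THE CONVERGENCE ANALYSIS OF APFA

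### A.1 Notation

Write $E(x)=L(x)-L(x^*)$, and note that $\lambda r^2=\eta\Delta$.

If $\|x\|\le1+2\sqrt\eta$, then $\|y\|\le1+2\sqrt\eta-2r$, so $\tilde z$ and the next $x$ have norm at most $1+2\sqrt\eta$. Hence all iterates lie in $\mathbb B_{3/2}$.

Say that M1 *succeeds* if all its noise values have magnitude at most $r/4$. In that case Property 3 gives

$$\|q\|\le r,\qquad\text{and either }\gamma=1\text{ or }\|q\|\ge r/4.\tag{2}$$

The point $z=y-q$ is then interior to $\mathbb B_2$, so $\nabla L(z)=\lambda q/\gamma$.

### A.2 Main Proof for Theorem 2

First ignore the abort rule. Consider a run that starts with $E(x)\le2\Delta$, and define
$$\Phi=E(x)+\frac{\Delta}{2\kappa}\|v-x^*\|^2.$$
Initially $\Phi\le52K^2\Delta$. Condition on the past and on a successful M1.

Let $p=(1-\eta)x+\eta x^*$, so that $z-p=\eta(v-x^*)-q$. By convexity,
$$E(z)\le(1-\eta)E(x)+\frac\lambda\gamma\langle q,\ \eta(v-x^*)-q\rangle .$$
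Lemma 1 gives $\mathbb E L(\tilde z)\le L(z)+\eta\Delta/100$. So the next iterate satisfies
$$\mathbb E\,E(x^+)\le(1-\gamma\eta)E(x)+\lambda\eta\langle q,v-x^*\rangle-\lambda\|q\|^2+\frac{\eta\Delta}{100}.$$
Projection is nonexpansive, so
$$\frac\Delta{2\kappa}\left(\|v^+-x^*\|^2-\|v-x^*\|^2\right)\le-\lambda\eta\langle\tilde q,v-x^*\rangle+\frac{\kappa\lambda}2\|\tilde q\|^2 .$$
Add these inequalities, and use Lemma 2 and $\|v-x^*\|\le2$:
$$\mathbb E\Phi^+\le\Phi-\gamma\eta E(x)-\lambda\|q\|^2+\frac{\eta\Delta}{40}.$$
While $E(x)\ge\Delta/2$, (2) gives $\gamma\eta E(x)+\lambda\|q\|^2\ge\eta\Delta/16$. Thus $\Phi$ falls by at least $\eta\Delta/30$ in expectation.

Stop when $E(x)<\Delta/2$ or M1 fails, setting $\Phi=0$ in the second case. The expected stopping time is at most $1560K^2/\eta$. By Markov's inequality, the run stops within its allotted length with probability at least $1/2$.

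With large enough constants, the following hold together with probability at least $1-\alpha/16$:

- every M1 succeeds;
- every stage that starts with $E(\hat x)\le2\Delta$ contains a run that stops;
- every M4 returns an iterate within $\Delta/2$ of the best.

Since $E(0)\le1$, induction over the stages then gives $E(\hat x)\le\alpha/2$ at the end.

It remains to bound the abort probability. The variables $4^{j^*}$ are independent, have mean at most $1+j_0$, and are bounded by $4^{j_0}=O(1/\eta)=O(S)$. By the Chernoff bound, their sum exceeds $2S(1+j_0)+4^{j_0}t$ with probability at most $e^{-t}$. So the protocol aborts with probability at most $\alpha/16$. Since $E\le3$ on $\mathbb B_2$, the error is at most $\alpha/2+3\alpha/8$. ∎

### A.3 Lemmas

**LEMMA 1.** *If $\|z-y\|\le r$, then $\min_QL\le L(z)$.*

PROOF. Let $z'$ minimize $L$ on $Q$, let $g=\nabla L(z')$, and let $P$ be the projector onto $V(y)$. By (1), $\|g-Pg\|\le2\beta r\|g\|\le\|g\|/2$, so $\|Pg\|\ge\|g\|/2$. Optimality on the disc gives $\langle g,z'-y\rangle=-2r\|Pg\|$. Hence
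$$L(z)-L(z')\ge\langle g,z-z'\rangle\ge-r\|g\|+2r\|Pg\|\ge0.\qquad∎$$

**LEMMA 2.** *Given a successful M1, $\|\mathbb E\tilde q-q\|\le\eta^2/200$ and $\mathbb E\|\tilde q\|^2\le K^2r^2$.*

PROOF. For the analysis, generate $q^{(j)}$ for all $j\le j_0$, independently of $j^*$. The vector $q$ is a multiple of $\nabla L(y-q)$, so (1) gives
$$\operatorname{dist}\big(q,V(y-q^{(j-1)})\big)\le\beta r\|q-q^{(j-1)}\|\le\tfrac14\|q-q^{(j-1)}\|.$$
Let $e_j=(\mathbb E\|q^{(j)}-q\|^2)^{1/2}$. Then $e_0\le r$ and $e_j\le e_{j-1}/4+2^{-j-1}r$, so $e_j\le2^{-j}r$.

The sum defining $\tilde q$ telescopes in expectation to $\mathbb Eq^{(j_0)}$. Its bias is therefore at most $2^{-j_0}r\le\eta^2/200$. The $j$-th term has $L^2$ norm at most $4^j2^{-j}(e_j+e_{j-1})\le3r$, and Minkowski's inequality gives the second claim. ∎

## B PROOF FOR THE LOWER BOUND CONSTRUCTION

### B.1 Notation

Notation in this appendix is independent of Appendix A.

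**The tree.** Take the complete binary tree of depth $DJ$, and let $\sigma$ range over its root-to-leaf paths. Write $w\succeq v$ if $w$ is $v$ or lies below $v$. A *gate* is a non-leaf node $u$ whose depth is a multiple of $J$. Its index is $i(u)=\operatorname{depth}(u)/J$. Each path contains $D$ gates.

Let $\nu(v)$ be the largest $i\le h$ such that $2^i$ divides the depth of $v$. The *weight* of $v$ is $\omega(v)=1+\nu(v)/h\in[1,2]$. Along a downward path, a node of larger weight lies between any two nodes of equal weight. Also, an ancestor of a gate that has larger weight is itself a gate.

**Coordinates.** Fix $2^J$ unit vectors in $\mathbb R^b$, with $b=O(J)$ and pairwise inner products at most $1/2$. For a gate $u\in\sigma$, let $c_{u,\sigma}$ be the vector indexed by the $J$ steps that $\sigma$ takes after $u$.

A point $m$ has one block $m_u\in\mathbb R^b$ for each gate. Put
$$s_u=(\|m_u\|-1)_+\frac{m_u}{\|m_u\|},\qquad \mu(w)^2=\sum_{\text{gates }u\succeq w}\|s_u\|^2,\qquad \bar\mu(v)^2=\sum_{w\text{ child of }v}\mu(w)^2,$$
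with $s_u=0$ when $m_u=0$. The function $\mu(w)$ is the distance to a product of unit balls, so it is convex and 1-Lipschitz. Where it is positive, its gradient has blocks $s_u/\mu(w)$ for $u\succeq w$.

Let $\psi(z,c)=0.9\sqrt{1+\|z\|^2}-\langle c,z\rangle$. Its gradient in $z$ is 1-Lipschitz and has norm in $[0.1,1.9]$. For distinct code vectors $c,c'$ we have $\|c+c'\|\le\sqrt3$, and so

$$\psi(z,c)+\psi(z,c')\ge0.\tag{3}$$

Also $|\psi(m_u,c)|\le3+2\|s_u\|$.

**A smooth maximum.** With $p=20h$, define
$$\operatorname{smax}(y_1,y_2,\dots)=\min_t\Big\{t+\frac{p+\sum_i(y_i-t)_+^{p+1}}{p+1}\Big\}.$$
This function is convex, nondecreasing and $C^1$. Its partial derivatives are $\pi_i=(y_i-t)_+^p$, where $t\in[\max y-1,\max y)$ solves $\sum_i\pi_i=1$.

On a single argument it is the identity, and adding arguments can only increase it. Thus $\max y\le\operatorname{smax}y\le\max y+1$. An argument that is at most $\max y-1$ can be deleted without changing the value or the gradient.

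The solution $t$ is 1-Lipschitz in the maximum norm, and $x^{p-1}\le2x^p+2^{1-p}$ for $x\ge0$. So if the arguments move at speed $O(1)$, then

$$|\dot\pi_i|\le Cp\,(\pi_i+2^{-p}).\tag{4}$$

**The functions.** Let $\zeta=40h$. For a gate $u\in\sigma$, put
$$B_{u,\sigma}=\operatorname{smax}\big(8h,\ (\omega(w)\mu(w))_{w\succ u,\ w\notin\sigma}\big),$$
$$F_{u,\sigma}=\psi(m_u,c_{u,\sigma})+\omega(u)B_{u,\sigma}-\zeta\,i(u).$$
Let $u_0,\dots,u_{D-1}$ be the gates of $\sigma$ in order, and set
$$S_0=F_{u_0,\sigma},\qquad S_i=\operatorname{smax}(S_{i-1},F_{u_i,\sigma}),\qquad G_\sigma=S_{D-1}.$$
The function $G_\sigma$ is convex and 6-Lipschitz. It is $C^1$, because $\mu(w)$ has a positive coefficient only when $\mu(w)\ge1$.

By induction and the deletion property, $S_i$ lies between $\max_{j\le i}F_{u_j,\sigma}$ and this maximum plus 1. Finally,

$$F_{u,\sigma}+\zeta\,i(u)\le21h+6\mu(u).\tag{5}$$

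**The embedding.** Put $Y=40\zeta D$, $R=Y\sqrt{2D}$ and $n_0=\lfloor8R^2\rfloor+1$. Let $A$ be a matrix with one unit row for each coordinate of $m$, whose rows have pairwise inner products at most $1/(2b(n_0+D))$ in absolute value. Random unit vectors give such a matrix in a dimension $d$ polynomial in $DJ$. By Gershgorin's theorem, the rows belonging to any $n_0+D$ gates have a Gram matrix with spectrum in $[1/2,2]$.

Call a gate *active* if $\|m_u\|\ge1$. Let $m=RAx$ with $x\in\mathbb B_2$. Any $n_0$ blocks have total squared norm at most $8R^2<n_0$. So fewer than $n_0$ gates are active, and

$$\mu(\text{root})\le\sqrt8\,R\le2^{16h}.\tag{6}$$

Near $m$, the function $G_\sigma$ depends only on the active gates and the gates of $\sigma$. Hence $\hat G_\sigma(x)=G_\sigma(RAx)/(9R)$ is a loss.

### B.2 Main Proof for Theorem 4

Let $\chi$ be the convex $C^1$ function that is zero up to $-3\zeta D$, quadratic from there to $-\zeta D$, and has slope 1 afterwards. Then $\chi(-\zeta D)=\zeta D$. Define
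$$g_\sigma(x)=\chi\big(G_\sigma(RAx)\big)/(9R).$$

**Minimizers.** Let $m^\sigma$ have blocks $Yc_{u,\sigma}$ on the gates of $\sigma$ and zero elsewhere. Put $x^\sigma=A^\top m^\sigma/R\in\mathbb B_1$. Each block of $RAx^\sigma-m^\sigma$ has norm at most $YD/(2(n_0+D))\le1$.

At $RAx^\sigma$, every $w\notin\sigma$ therefore has $\mu(w)=0$, so $B_{u,\sigma}=8h$. Also $\psi(m_u,c_{u,\sigma})\le3-Y/10$. This gives $G_\sigma\le4+16h-4\zeta D\le-3\zeta D$, and so $g_\sigma(x^\sigma)=0$.

**Disjointness.** We have $\zeta D/(9R)\ge1/(510\sqrt D)$. If $g_\sigma(x)<1/(510\sqrt D)$, then $G_\sigma<-\zeta D$, so $\psi(m_u,c_{u,\sigma})<0$ at every gate of $\sigma$. Two distinct paths share a gate at which their code vectors differ. By (3), they cannot both have this property.

**Public clients.** Let
$$Z=\{(\langle\nabla\hat G_\sigma(x),\xi\rangle)_\sigma:\ x\in\mathbb B_2,\ \xi\in\mathbb R^d\}.$$
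By Lemma 5, $Z$ is covered by finitely many locally Lipschitz images of $\mathbb R^a$, where $a=O(Jh^5+h^{10})$.

Consider the $(a+1)\times2^{DJ}$ matrices $W$ such that $Wz=0$ for some nonzero $z\in Z$. If $z_\sigma\neq0$, then column $\sigma$ of $W$ is a locally Lipschitz function of $z$ and the other columns. So $a+1$ entries are determined by $a$ parameters and the remaining entries. These matrices therefore form a null set.

Choose $W$ outside this set with positive entries, and scale its rows to sum to 1. The public losses are $f_i=\sum_\sigma W_{i\sigma}\hat G_\sigma$. If $\xi\perp V(x)$, the corresponding $z\in Z$ satisfies $Wz=0$, so $z=0$. Hence $\nabla\hat G_\sigma(x)\in V(x)$ for all $\sigma$ and $x\in\mathbb B_2$.

**Turning rate.** By Lemma 6, the unit vector in the direction of $\nabla\hat G_\sigma$ is $Ch^2R$-Lipschitz on $\mathbb B_2$. Its value at $x$ lies in $V(x)$, and $\nabla g_\sigma(y)$ is a nonnegative multiple of its value at $y$. So (1) holds with $\beta=Ch^2R=O(h^3D^{3/2})$. ∎

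### B.3 Lemmas

In Lemmas 3–5, $m$ is a point satisfying (6).

Let $P$ be a path from a node $o$ down to a leaf. For $w\succeq o$ off $P$, let $v(w)$ be its last ancestor on $P$. The *core* of $P$ is
$$H(P)=\{w\succeq o:\ \mu(w)\ge2h,\text{ and either }w\in P\text{ or }\mu(w)\ge\bar\mu(v(w))/12\}.$$
It is closed under taking ancestors up to $o$, and it contains no leaf of the tree.

Put $\theta=1/(8h)$. A *stretch* is a downward path in the core with $\mu(\text{first})^2\le(1+\theta^2)\mu_0^2$, where $\mu_0=\mu(\text{last})$. Since $\mu^2$ is additive:

- a gate $u$ of the stretch, other than its last node, has $\|s_u\|\le\theta\mu_0$;
- a node $w$ that branches off the stretch before its last node has $\mu(w)\le\theta\mu_0$.

A node of a stretch is a *record* if the stretch has no node of larger weight above it, or has none below it. The first and last nodes are records.

**LEMMA 3.** *The core can be partitioned into $O(h^4)$ stretches. Let $M(P)$ consist of $o$, the records, and the children of these nodes. Then $|M(P)|=O(h^5)$.*

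*Moreover, let $\sigma\ni o$, and suppose that its deepest node $z$ in some set $M\supseteq M(P)$ lies in the core. Then $z$ is not a record, and the next record $z^*$ below $z$ in its stretch is not on $\sigma$. Every core node of $\sigma$ below $z$ is a non-record of that stretch, above $z^*$.*

PROOF. Consider the core nodes that have no child in the core. At most one lies on $P$. List the others as $w_1,w_2,\dots$, in order of nonincreasing depth of $v(w_i)$. Their subtrees are disjoint, so
$$\sum_{j\le i}\mu(w_j)^2\le\bar\mu(v(w_i))^2\le144\,\mu(w_i)^2 .$$
The partial sums thus grow by a factor of at least $144/143$ at each step. By (6), there are $O(h)$ such nodes, and the core splits into $O(h)$ downward paths.

Cut each path greedily into stretches. Between the first nodes of consecutive stretches, $\mu^2$ falls by a factor greater than $1+\theta^2$. So each path yields $O(h/\theta^2)=O(h^3)$ stretches. Within a stretch, records of the same kind have distinct weights, so there are at most $2(h+1)$ records.

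For the second part, $z$ is not a record, because otherwise its child on $\sigma$ would be in $M$. The node $z^*\in M$ is deeper than $z$, so it is not on $\sigma$. Below $z$, the path $\sigma$ cannot enter another stretch, since the first node of that stretch is in $M$. ∎

For a node $o$, let $P_o$ be the path from $o$ that always moves to a child with the larger $\mu$. For $\sigma\ni o$, let $b_\sigma$ be the maximum of $8h$ and the numbers $\omega(w)\mu(w)$ with $w\succ o$ and $w\notin\sigma$. Call such a $w$ *live below $o$* if $\omega(w)\mu(w)>b_\sigma-1$.

**LEMMA 4.** *The set of nodes live below $o$ depends on $\sigma$ only through its deepest node $z$ in $M(P_o)$.*

PROOF. We find a region, determined by $z$, that contains all nodes of $\sigma$ below $z$ and contains no live node. Outside this region the list of candidates $w$ depends only on $z$, which proves the lemma.

*Case $z\notin H(P_o)$.* The region consists of the strict descendants of $z$. If $\mu(z)<2h$, then $2\mu(z)\le b_\sigma/2$. Otherwise $z\notin P_o$ and $\mu(z)<\bar\mu(v(z))/12$. The child $v'$ of $v(z)$ on $P_o$ is off $\sigma$, and $\bar\mu(v(z))\le\sqrt2\mu(v')\le\sqrt2b_\sigma$. So again $2\mu(z)\le b_\sigma/2$. Every $w$ in the region thus has $\omega(w)\mu(w)\le b_\sigma/2\le b_\sigma-1$.

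*Case $z\in H(P_o)$.* The region is the subtree of $z$ minus the subtree of $z^*$. Let $w\notin\sigma$ lie in it.

If $w$ is on the stretch of $z$, it is not a record. So some $w'$ below it in the stretch has larger weight, and $w'\notin\sigma$. Since $\mu_0\ge2h$,
$$\omega(w')\mu(w')-\omega(w)\mu(w)\ge\mu_0(1/h-2\theta^2)\ge1 .$$
If $w$ is not on the stretch, then $\omega(w)\mu(w)\le2\theta\mu_0\le\mu(z^*)-1$, and $z^*\notin\sigma$. In both cases $w$ is not live. ∎

**LEMMA 5.** *As $m$ ranges over the points satisfying (6) and $\xi$ over all directions, the vectors $(\langle\nabla G_\sigma(m),\xi\rangle)_\sigma$ are covered by finitely many locally Lipschitz images of $\mathbb R^a$, where $a=O(Jh^5+h^{10})$.*

PROOF. *The spine.* Build a root-to-leaf path $P^*$ as follows. At each gate $u$, choose the next $J$ steps to minimize
$$\psi(m_u,c)+\max\{\mu(w):w\text{ is the sibling of one of the }J\text{ nodes visited}\},$$
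where $c$ is the code vector of those steps.

Suppose that $\sigma$ leaves $P^*$ at $v$, and let $u$ be the last gate at or above $v$. By (3), the values of the displayed quantity for $\sigma$ and for $P^*$ sum to at least $\bar\mu(v)$. The value for $P^*$ is the smaller one, so

$$F_{u,\sigma}+\zeta\,i(u)\ge\bar\mu(v)/2.\tag{7}$$

Let $u^\circ$ be the first gate of $P^*$ outside $H(P^*)$, if there is one. Put $M^*=M(P^*)\cup\{u^\circ\}$. For each $\sigma$, let $z$ be its deepest node in $M^*$, and let $z'$ be its deepest node in $M(P_z)$. There are $O(h^5)$ possible nodes $z$ and $O(h^{10})$ possible pairs $(z,z')$.

*Gates below $z$ have no effect.* We claim that each gate $u'\succ z$ of $\sigma$ has an earlier gate $u$ with $F_{u,\sigma}\ge F_{u',\sigma}+1$. There are three cases.

(i) Suppose that $u'\notin H(P^*)$ and $u'\notin P^*$. Take $v$ and $u$ as in (7). Then $6\mu(u')\le12h+\bar\mu(v)/2$. By (5) and (7), $F_{u,\sigma}-F_{u',\sigma}\ge\zeta-33h\ge1$.

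(ii) Suppose that $u'\notin H(P^*)$ and $u'\in P^*$. Since $u'\notin M^*$, it lies strictly below $u=u^\circ$. Both gates have $\mu<2h$. Therefore $F_{u,\sigma}+\zeta i(u)\ge8h-3-4h\ge0$, and (5) again gives a difference of at least $\zeta-33h$.

(iii) Suppose that $u'\in H(P^*)$. Then $z$ is in the core. By Lemma 3, $u'$ is a non-record above a node $z^*\notin\sigma$ of the same stretch. Some node $u$ above $u'$ in this stretch has larger weight, and so it is a gate. The arguments of $B_{u,\sigma}$ include those of $B_{u',\sigma}$, and $B_{u,\sigma}\ge\mu(z^*)\ge\mu_0$. Hence
$$F_{u,\sigma}-F_{u',\sigma}\ge\zeta+\mu_0/h-2(3+2\theta\mu_0)\ge1.$$

This proves the claim. Now let $u$ be the last gate at or above $z$. By the deletion property, $G_\sigma$ has the same value and gradient at $m$ as

$$\operatorname{smax}\big(S_{i(u)-1},\ \psi(m_u,c_{u,\sigma})+\omega(u)B_{u,\sigma}-\zeta i(u)\big),\tag{8}$$

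where the first argument is absent if $u$ is the root.

*Counting parameters.* Let $u''\preceq u$ be a gate. The arguments of $B_{u'',\sigma}$ that do not come from strict descendants of $z$ are determined by $z$. Of the others, all but those live below $z$ can be deleted, and by Lemma 4 the live ones are determined by $z'$. For $u''\prec u$, the vector $c_{u'',\sigma}$ is also determined by $z$.

So the values and gradients of $S_{i(u)-1}$ and $B_{u,\sigma}$ at $m$ depend only on $(z,z')$. By (8), the whole vector $(\langle\nabla G_\sigma(m),\xi\rangle)_\sigma$ is a locally Lipschitz function of

- the blocks $m_u$ and $\xi_u$ for $O(h^5)$ gates $u$, and
- two values and two directional derivatives for each of the $O(h^{10})$ pairs $(z,z')$.

This function depends only on the assignment $\sigma\mapsto(z,z')$, and there are finitely many assignments. ∎

**LEMMA 6.** *On $\mathbb B_2$, the gradient $\nabla\hat G_\sigma$ does not vanish, and $\nabla\hat G_\sigma/\|\nabla\hat G_\sigma\|$ is $Ch^2R$-Lipschitz.*

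PROOF. Let $x$ move along a segment at speed $1/R$. Put $m=RAx$ and $\Gamma=\nabla G_\sigma(m)$, which is locally Lipschitz in time. The active gates and the gates of $\sigma$ move at total speed at most $\sqrt2$, so every argument of a smooth maximum moves at speed $O(1)$.

Both $\Gamma$ and $\dot\Gamma$ are supported on these gates, where $A^\top$ preserves norms up to a factor of $\sqrt2$. It therefore suffices to show that $\Gamma\ne0$ and that $\|\dot\Gamma\|\le Cp^2\|\Gamma\|$ almost everywhere.

*Coefficients of the gates.* We have $\Gamma=\sum_i\tau_i\nabla F_{u_i,\sigma}$, where
$$\tau_i=w_i\prod_{j>i}(1-w_j),\qquad \sum_i\tau_i=1.$$
Here $w_0=1$, and $(1-w_j,w_j)$ are the partial derivatives of the smooth maximum that defines $S_j$. Applying (4) to the smaller of the two gives $|\dot w_j|\le Cp\,(w_j(1-w_j)+2^{-p})$. Hence
$$|\dot\tau_i|\le Cp\Big(\tau_i\big(1+\textstyle\sum_{j>i}w_j\big)+D2^{-p}\Big)\le Cp^2(\tau_i+D2^{-p}).\tag{9}$$
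The second step uses $\sum_{j>i}w_j\le\ln(1/\tau_i)$ and $\tau\ln(1/\tau)\le p(\tau+2^{-p})$.

*Blocks on $\sigma$.* The block of $\Gamma$ at $u_i$ is $\tau_i\nabla\psi(m_{u_i},c_{u_i,\sigma})$. Thus
$$\|\Gamma\|\ge0.1\|\tau\|_2\ge0.1/\sqrt D.$$
By (9), the derivative of these blocks has norm at most $Cp^2(\|\tau\|_2+D^{3/2}2^{-p})\le Cp^2\|\Gamma\|$.

*Blocks off $\sigma$.* The block of $\Gamma$ at a gate $v\notin\sigma$ is $a_vs_v$, where
$$a_v=\sum_i\ \sum_{u_i\prec w\preceq v,\ w\notin\sigma}\tau_i\,\omega(u_i)\,\pi_{i,w}\,\omega(w)/\mu(w),$$
and $\pi_{i,w}$ is the partial derivative of $B_{u_i,\sigma}$ in the argument belonging to $w$. Terms with $\pi_{i,w}=0$ are read as zero. There are at most $D^2J$ terms, and $\mu(w)\ge1$ in each nonzero one. So (4) and (9) give
$$|\dot a_v|\le Cp^2(a_v+D^3J2^{-p}).$$
Using (6) and $p=20h$,
$$\|(\dot a_vs_v)_v\|\le Cp^2\big(\|\Gamma\|+D^3J\,2^{-4h}\big)\le Cp^2\|\Gamma\|.$$

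It remains to bound $(a_v\dot s_v)_v$. The map $m_v\mapsto s_v$ is 1-Lipschitz, so this vector has norm at most $\sqrt2\max_va_v$. Given $v$ with $a_v>0$, let $w$ be the deepest node that contributes a nonzero term to $a_v$. Every gate $v'\succeq w$ has $a_{v'}\ge a_v$. Therefore $\|\Gamma\|\ge a_v\mu(w)\ge a_v$, and the vector has norm at most $\sqrt2\|\Gamma\|$.

Adding the three bounds gives $\|\dot\Gamma\|\le Cp^2\|\Gamma\|$. ∎
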